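\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\amin}{\operatorname{argmin}^{\delta_p}_{Q}}

\begin{document}

\title{A Short Convergence Proof for the\\ Universal Intermediate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Kamzolov, Dvurechensky and Gasnikov (arXiv:1712.06036), the rate of convergence of their Universal Intermediate Gradient Method. The setting is kept in full: composite objective, arbitrary norm, unknown H\"older parameters, inexact oracle and inexact prox-mapping. The estimate for general coefficients is a telescoping sum of four inequalities. For the power policy, we observe that the newest weight is at most a $2/(k+2)$ fraction of the total weight. This single fact shows both that the policy is admissible and that it has the claimed rate, with the same leading constant and smaller constants at the two errors. The printed statement needs three small repairs, all related to the start of the method, and we show by examples that it is false without them.
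\end{abstract}

\section{Introduction}

In this paper, we revisit the analysis of first-order methods that adapt to the smoothness of a convex objective and tolerate errors in its oracle. The adaptation goes back to Nesterov \cite{N15}, whose universal methods handle a H\"older-continuous subgradient by a line search, with no knowledge of the exponent or the constant. Oracle errors were studied by Devolder, Glineur and Nesterov, who showed that acceleration amplifies them \cite{DGN14} and designed intermediate methods that give up some speed for robustness \cite{DGN13}. A stochastic composite version is due to Dvurechensky and Gasnikov \cite{DG16}.

In 2017, Kamzolov, Dvurechensky and Gasnikov \cite{KDG} combined these ideas with the one-prox scheme of \cite{GN18} into the Universal Intermediate Gradient Method (UIGM). Their main result has two parts: an estimate for general coefficients (Theorem 3.1 and Corollary 3.2 there) and an explicit rate for the power policy (Theorem 4.2 there). The first part is proved by a long induction. The second needs one argument for admissibility of the coefficients and another, through an integral, for their growth. The later analysis of a smooth Euclidean variant in \cite{K23} is modeled on the same induction. We know of no simpler proof of the full result.

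For methods that are not intermediate, compact analyses do exist. Tseng \cite{T08} keeps the composite term inside a lower model of the objective, Diakonikolas and Orecchia \cite{DO19} follow the gap between an upper and a lower bound, and Gutman and Pe\~na \cite{GP} derive fast and universal methods from a perturbed Fenchel duality. Inexact models and prox-mappings are treated in \cite{S19}.

Our proof rests on two simplifications. First, we use the lower model only as a convex minorant of the objective, and we evaluate the estimating functions only at the computed points, not at their exact minimizers. An iteration is then described by four inequalities that just have to be added, and the initial iteration is no exception. These devices are borrowed from \cite{T08,DO19}, and the estimating functions are those of \cite{N05,KDG}. Second, we compare the weights $\alpha_j$ of the method with the linear weights $j+1$, which gives
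\[
\alpha_0+\dots+\alpha_k\ \ge\ \frac{k+2}{2}\,\alpha_k .
\]
The ratio $2/(k+2)$ is classical for fast gradient methods \cite{N05,T08}. Our observation is that this bound holds for every intermediate power and every outcome of the line search, and that it replaces both coefficient arguments of \cite{KDG}. The rate can then be read off from the last weight alone. No outside result is used.

Sect. 2 fixes the setting. Sect. 3 recalls the method and proves the general estimate, and Sect. 4 proves the rate for the power policy. Sect. 5 justifies the three repairs that we make to the printed statement. They concern the point $z_0$, the initial guess $L_s$ and the index $k=0$; the first two are used tacitly in the original proof. All references to \cite{KDG} are to its arXiv text.

\section{Problem Statement and Preliminaries}

Let $Q$ be a closed convex set in a finite-dimensional space $E$ with an arbitrary norm $\|\cdot\|$. The problem is
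\[
\min_{x\in Q}\ \bigl[F(x)=f(x)+h(x)\bigr],
\]
where $f$ is convex and $h$ is closed and convex. It is assumed to have a solution $x^*$, and $F^*=F(x^*)$.

\begin{definition}[\cite{DGN14}]
A \emph{$(\delta,L)$-oracle} for $f$ assigns to each $x\in Q$ a number $f_\delta(x)$ and a vector $g_\delta(x)\in E^*$ with
\begin{equation}\label{oracle}
0\le f(y)-f_\delta(x)-\la g_\delta(x),y-x\ra\le\frac L2\|y-x\|^2+\delta,\qquad y\in Q .
\end{equation}
\end{definition}

Taking $y=x$ gives
\begin{equation}\label{value}
f_\delta(x)\le f(x)\le f_\delta(x)+\delta .
\end{equation}
As in \cite{KDG}, an uncontrolled error $\delta_u\ge0$ is fixed, and for each $\delta_c>0$ we can call an oracle that satisfies \eqref{oracle} with $\delta=\delta_c+\delta_u$ and
\begin{equation}\label{holder}
L=L(\delta_c)=\Bigl(\frac{q}{2\delta_c}\Bigr)^{q}M_\nu^{\frac2{1+\nu}},
\qquad q=\frac{1-\nu}{1+\nu}\in[0,1],
\end{equation}
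where $0^0=1$. This models a subgradient with H\"older exponent $\nu\in[0,1]$ and constant $M_\nu$. The assumption is made for at least one $\nu$, and we put $M_\nu=+\infty$ for the exponents where it fails. Given an accuracy $\varepsilon>0$, we need only the following consequence of \eqref{holder}:
\begin{equation}\label{K}
L\Bigl(\frac{\varepsilon}{4t}\Bigr)=(2qt)^qK_\nu\le(4t)^qK_\nu\quad(t>0),
\qquad\text{where } K_\nu=\frac{M_\nu^{2/(1+\nu)}}{\varepsilon^{q}} .
\end{equation}

The \emph{prox-function} $d$ is continuous on $Q$, differentiable on its relative interior $\operatorname{rint}Q$, has $\min_Qd=0$, and satisfies
\begin{equation}\label{d}
d(u)\ge d(z)+\la\nabla d(z),u-z\ra+\tfrac12\|u-z\|^2,\qquad z\in\operatorname{rint}Q,\ u\in Q .
\end{equation}

\begin{definition}[\cite{KDG}]
Let $\delta_p\ge0$ and $\Psi(u)=d(u)+\la g,u\ra+a\,h(u)+c$ with $a\ge0$. We write $z=\amin\Psi$ if $z\in\operatorname{rint}Q$ and some $s\in\partial(ah)(z)$ satisfies
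\begin{equation}\label{proxdef}
\la\nabla d(z)+g+s,\,u-z\ra\ge-\delta_p,\qquad u\in Q .
\end{equation}
For $a=0$ the term with $h$ is absent and $s=0$.
\end{definition}

Adding \eqref{d}, \eqref{proxdef} and $a h(u)\ge a h(z)+\la s,u-z\ra$, we get the standard growth inequality for such a point:
\begin{equation}\label{prox}
\tfrac12\|u-z\|^2\le\Psi(u)-\Psi(z)+\delta_p,\qquad u\in Q .
\end{equation}

\section{Universal Intermediate Gradient Method}

The method of \cite{KDG} has coefficients $\alpha_k$ and $B_k=\alpha_k^2L_k$. We describe them by their ratio $t_k=B_k/\alpha_k$. A rule for choosing $t_k$, or \emph{policy}, is \emph{admissible} if every trial of the line search has
\begin{equation}\label{adm}
0<\alpha_k\le B_k\le A_k .
\end{equation}

\begin{algorithm}[H]
\caption{UIGM \cite{KDG}}\label{alg}
\begin{algorithmic}[1]
\Require accuracy $\varepsilon>0$, errors $\delta_u,\delta_p\ge0$, initial guess $L_s>0$, a policy.
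\State Put $A_{-1}=0$, $L_{-1}=L_s$, $\Psi_{-1}=d$ and $y_{-1}=z_{-1}=\amin d$.
\For{$k=0,1,\dots$}
\State Put $L_k=L_{k-1}$.
\State Take $t_k$ from the policy and compute
\begin{gather*}
\alpha_k=\frac{t_k}{L_k},\qquad B_k=t_k\alpha_k,\qquad A_k=A_{k-1}+\alpha_k,\qquad
\delta_k=\frac{\varepsilon}{4t_k}+\delta_u,\\
x_k=y_{k-1}+\frac{z_{k-1}-y_{k-1}}{t_k},\qquad
\ell_k(u)=f_{\delta_k}(x_k)+\la g_{\delta_k}(x_k),u-x_k\ra,\\
\Psi_k=\Psi_{k-1}+\alpha_k(\ell_k+h),\qquad z_k=\amin\Psi_k,\qquad
w_k=y_{k-1}+\frac{z_k-y_{k-1}}{t_k}.
\end{gather*}
\State Double $L_k$ and return to Step 4 unless
\begin{equation}\label{test}
f_{\delta_k}(w_k)\le\ell_k(w_k)+\frac{L_k}{2}\|w_k-x_k\|^2+\delta_k .
\end{equation}
\State Put $y_k=y_{k-1}+\dfrac{B_k}{A_k}(w_k-y_{k-1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

At $k=0$, condition \eqref{adm} forces $t_0=1$, so $x_0=z_{-1}$ and $y_0=w_0=z_0$. This is the initialization of \cite{KDG}, except that the listing there sets $z_0=x_0$. The proof in \cite{KDG} treats $z_0$ as an inexact minimizer of $\Psi_0$, as we do, and Sect. 5 shows that the listing has to be corrected.

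\begin{theorem}\label{general}
For any admissible policy, every line search in UIGM is finite, and for all $k\ge0$
\begin{equation}\label{main}
A_kF(y_k)\le\min_Q\Psi_k+2\delta_u\sum_{j=0}^kB_j+(k+2)\delta_p+A_k\frac\varepsilon2 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{oracle}, \eqref{value} and \eqref{K}, the test \eqref{test} is passed whenever
\begin{equation}\label{pass}
L_k\ge(4t_k)^qK_\nu .
\end{equation}
The condition $B_k\le A_k$ says that $t_k(t_k-1)\le A_{k-1}L_k$. So the right side of \eqref{pass} is $O(\sqrt{L_k})$ as $L_k$ grows, and the doubling stops.

The function $m_k=\ell_k+h$ is convex, and $m_k\le F$ on $Q$ by \eqref{oracle}. At the accepted trial,
\begin{align*}
A_kF(y_k)&\le(A_k-B_k)F(y_{k-1})+B_kF(w_k),\\
B_kF(w_k)&\le B_km_k(w_k)+\tfrac12\|z_k-z_{k-1}\|^2+2B_k\delta_k,\\
B_km_k(w_k)&\le(B_k-\alpha_k)F(y_{k-1})+\alpha_km_k(z_k),\\
\tfrac12\|z_k-z_{k-1}\|^2&\le\Psi_{k-1}(z_k)-\Psi_{k-1}(z_{k-1})+\delta_p .
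\end{align*}
The first line is convexity of $F$. The second is \eqref{test} with \eqref{value}, since $w_k-x_k=(z_k-z_{k-1})/t_k$ and $B_kL_k=t_k^2$. The third is convexity of $m_k$ with $m_k\le F$, and the fourth is \eqref{prox}. Terms with $F(y_{-1})$ have coefficient zero and are omitted. The sum of the four lines is
\[
A_kF(y_k)-\Psi_k(z_k)\le A_{k-1}F(y_{k-1})-\Psi_{k-1}(z_{k-1})+2B_k\delta_k+\delta_p .
\]
Telescoping, with $\Psi_{-1}=d\ge0$ and $2B_j\delta_j=2B_j\delta_u+\alpha_j\varepsilon/2$, gives
\[
A_kF(y_k)\le\Psi_k(z_k)+2\delta_u\sum_{j=0}^kB_j+(k+1)\delta_p+A_k\frac\varepsilon2 .
\]
Finally, $\Psi_k(z_k)\le\min_Q\Psi_k+\delta_p$ by \eqref{prox}.
\end{proof}

\begin{corollary}\label{gap}
For any admissible policy and all $k\ge0$,
\[
F(y_k)-F^*\le\frac{d(x^*)+(k+2)\delta_p}{A_k}+\frac{2\delta_u}{A_k}\sum_{j=0}^kB_j+\frac\varepsilon2 .
\]
\end{corollary}

\begin{proof}
As $m_j\le F$, we have $\min_Q\Psi_k\le d(x^*)+A_kF^*$ in \eqref{main}.
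\end{proof}

Theorem 3.1 and Corollary 3.2 of \cite{KDG} have $2k+1$ in place of $k+2$, so they follow for all $k\ge1$. At $k=0$ the coefficient printed in that theorem is too small (Sect. 5).

\section{Power policy}

In this section, we fix $p\in[1,2]$ and take
\begin{equation}\label{power}
t_k=\Bigl(\frac{k+2p}{2p}\Bigr)^{p-1}.
\end{equation}
This is the power policy of \cite{KDG}. (Its defining display there puts $L_{k-1}$ in the numerator of $\alpha_k$; the proofs use $\alpha_k=t_k/L_k$.) The sequence $t_k$ is nondecreasing, and $0\le p-1\le1$ gives
\begin{equation}\label{t}
1\le t_k\le\frac{k+2}{2},\qquad 4t_k\ge(k+2)^{p-1}.
\end{equation}

\begin{lemma}\label{key}
Under the policy \eqref{power}, every trial satisfies
\[
A_k\ \ge\ \frac{k+2}{2}\,\alpha_k\ \ge\ B_k\ \ge\ \alpha_k .
\]
In particular, the policy is admissible.
\end{lemma}

\begin{proof}
For $0\le j\le k$ we have $L_j\le L_k$, and hence
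\[
\frac{\alpha_j}{\alpha_k}\ge\frac{t_j}{t_k}\ge\frac{j+2p}{k+2p}\ge\frac{j+1}{k+1}.
\]
Summing over $j$ gives the first inequality. The other two follow from \eqref{t}, as $B_k=t_k\alpha_k$.
\end{proof}

\begin{theorem}\label{rate}
Let $L_s>0$ be arbitrary and put $\bar K_\nu=\max\{K_\nu,L_s/2\}$. Under the policy \eqref{power}, for all $k\ge0$,
\[
F(y_k)-F^*\le\inf_{\nu\in[0,1]}\frac{16\bar K_\nu}{(k+2)^{\frac{2\nu(p-1)}{1+\nu}}}
\Bigl(\frac{d(x^*)}{k+2}+\delta_p\Bigr)+2t_k\delta_u+\frac\varepsilon2 .
\]
\end{theorem}

\begin{proof}
Corollary \ref{gap}, Lemma \ref{key} and $B_j\le t_k\alpha_j$ for $j\le k$ give
\[
F(y_k)-F^*\le\frac{2}{\alpha_k}\Bigl(\frac{d(x^*)}{k+2}+\delta_p\Bigr)+2t_k\delta_u+\frac\varepsilon2 .
\]
Fix any $\nu$. Either $L_k=L_s$, or the value $L_k/2$ was rejected at some iteration $j\le k$, and then $L_k/2<(4t_j)^qK_\nu$ by \eqref{pass}. In both cases $L_k\le2(4t_k)^q\bar K_\nu$. Therefore, by \eqref{t},
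\[
\frac{2}{\alpha_k}=\frac{8L_k}{4t_k}\le\frac{16\bar K_\nu}{(4t_k)^{1-q}}
\le\frac{16\bar K_\nu}{(k+2)^{(p-1)(1-q)}},
\qquad\text{and}\quad 1-q=\frac{2\nu}{1+\nu}. \qedhere
\]
\end{proof}

The proof in \cite{KDG} uses $L_0\le2K_\nu$, and thus $L_s\le2K_\nu$, for every $\nu$. Under this condition our bound takes the form given there.

\begin{corollary}\label{original}
If $L_s\le2K_\nu$ for all $\nu$, then for all $k\ge1$
\[
F(y_k)-F^*\le\inf_{\nu\in[0,1]}\left(
\frac{16M_\nu^{\frac2{1+\nu}}d(x^*)}{\varepsilon^{\frac{1-\nu}{1+\nu}}(k+2)^{\frac{2p\nu-\nu+1}{1+\nu}}}
+\frac{16M_\nu^{\frac2{1+\nu}}\,\delta_p}{\varepsilon^{\frac{1-\nu}{1+\nu}}(k+2)^{\frac{2\nu(p-1)}{1+\nu}}}
\right)+3k^{p-1}\delta_u+\frac\varepsilon2 .
\]
\end{corollary}

\begin{proof}
Here $\bar K_\nu=K_\nu$, and $2t_k\le2(3k/2)^{p-1}\le3k^{p-1}$.
\end{proof}

This is Theorem 4.2 of \cite{KDG}, with the constants $16,16,3$ in place of $16,32,4$. The table compares the two proofs.

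\begin{center}
\small
\begin{tabular}{|p{3.1cm}|p{6.5cm}|p{5.2cm}|}
\hline
Step & In \cite{KDG} & Here\\ \hline
Iteration $0$ & separate argument & none needed\\ \hline
Iteration $k$ & induction on $\min_Q\Psi_k$, with $f$, $h$ and the linear terms tracked separately & sum of four inequalities\\ \hline
$B_k\le A_k$ & second induction, using subadditivity of powers & Lemma \ref{key}\\ \hline
Growth of $A_k$ & H\"older bound for every weight, then an integral depending on $p$ and $\nu$ & the same lemma; $\nu$ enters through the last weight only\\ \hline
\end{tabular}
\end{center}

\section{Illustration of the repairs}

This section is not part of the proof. It shows that the three differences from the printed statement are forced. In all examples $h=0$, the norm is Euclidean, $d(x)=\frac12\|x\|^2$, and errors that are not mentioned are zero.

\medskip
\noindent\underline{The point $z_0$.}
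Suppose that $z_0=x_0$, as in the listing of \cite{KDG}. Take $Q=\mathbb R^2$, $p=1$, $L_s=1$ and $\varepsilon=34$, so that $\delta_k=8.5$. Let
\[
f(a,b)=\max\{-4a,\ a-b,\ 2a-b,\ 2a+7b\}.
\]
Then $f\ge\max\{-4a,2a\}\ge0$, so $x^*=0$ and $F^*=d(x^*)=0$. For $\delta=8.5$, at the points
\[
(0,0),\quad(4,0),\quad(8,0),\quad(7,1),\quad(5,2),
\]
let the oracle return the value and the gradient of the linear minorants
\[
-4a,\quad 0,\quad a-b,\quad 2a-b,\quad 2a+3b,
\]
respectively. All other answers are exact. For each listed point $x$ and its minorant $\ell$, the function $f-\ell$ is $10$-Lipschitz and is at most $8$ at $x$. Hence $f(y)-\ell(y)\le8+10\|y-x\|\le8.5+50\|y-x\|^2$. Exact answers have a gap of at most $10\|y-x\|$. So \eqref{oracle} and \eqref{holder} hold with $\nu=0$ and $M_0=50$, and $L_s\le2K_0$. The first four iterations accept $L_k=1$:
\begin{center}
\begin{tabular}{|c|c|c|c|}
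\hline
$k$ & $x_k$ & $w_k$ (with $w_0=y_0$) & test \eqref{test}\\ \hline
0 & $(0,0)$ & $(4,0)$ & $0\le0.5$\\
1 & $(0,0)$ & $(8,0)$ & $8\le8.5$\\
2 & $(8,0)$ & $(7,1)$ & $13\le15.5$\\
3 & $(7,1)$ & $(5,2)$ & $16\le19$\\ \hline
\end{tabular}
\end{center}
The point $y_3$ is the mean $(6,3/4)$ of the $w_k$, and $F(y_3)=17.25$. Theorems 3.1 and 4.2 of \cite{KDG} would each give $F(y_3)\le\varepsilon/2=17$.

\medskip
\noindent\underline{The guess $L_s$.}
Take $Q=\mathbb R$ and $f(x)=\frac12(x-1)^2$ with an exact oracle and $M_1=1$. For $L_s\ge1$ no trial is rejected, so $\alpha_j=t_j/L_s$. For fixed $k$ and $L_s\to\infty$ we get $y_k\to0$ and $F(y_k)-F^*\to\frac12$. The printed rate does not involve $L_s$ and is at most $8(k+2)^{-p}+\varepsilon/2$, which is below $\frac12$ for $\varepsilon<1$ and large $k$.

\medskip
\noindent\underline{The index $k=0$.}
For $p>1$ the printed term $4k^{p-1}\delta_u$ vanishes at $k=0$. Take $Q=\mathbb R$ and $f=d$, and let the oracle return the minorant $u-\frac12$ at the origin and be exact elsewhere. This is allowed with $M_1=2$ and $\delta_u=1$, because $\frac12(u-1)^2\le u^2+1$. With $L_s=2$ we get $y_0=-\frac12$ and $F(y_0)-F^*=\frac18$ for every $\varepsilon$, while the printed rate is $\varepsilon/2$.

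The term $(2k+1)\delta_p$ in the general estimate also fails at $k=0$. Take $Q=[0,5]$, $f(x)=\frac12(x-4)^2+15x$ with an exact oracle, $L_s=M_1=\varepsilon=1$ and $\delta_p=16$. Condition \eqref{proxdef} allows $x_0=4$. Then $\Psi_0(u)=\frac12u^2+15u$, and \eqref{proxdef} allows $y_0=1$. This gives $A_0F(y_0)-\min_Q\Psi_0=19.5>\delta_p+A_0\varepsilon/2$.

\section{Conclusion}

We proved the general estimate and the power-policy rate of UIGM in the full setting of \cite{KDG}, from one telescoping sum and the inequality $A_k\ge(k+2)\alpha_k/2$. Theorem \ref{rate} covers every initial guess and every $k\ge0$. We did not revisit the restart scheme or the switching policy of \cite{KDG}, which are applications of the general estimate.

\begin{thebibliography}{99}

\bibitem{DGN13}
O.~Devolder, F.~Glineur, Yu.~Nesterov.
Intermediate gradient methods for smooth convex problems with inexact oracle.
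CORE Discussion Paper 2013/17, 2013.

\bibitem{DGN14}
O.~Devolder, F.~Glineur, Yu.~Nesterov.
First-order methods of smooth convex optimization with inexact oracle.
\emph{Math. Program.} 146:37--75, 2014.

\bibitem{DO19}
J.~Diakonikolas, L.~Orecchia.
The approximate duality gap technique: a unified theory of first-order methods.
\emph{SIAM J. Optim.} 29:660--689, 2019. arXiv:1712.02485.

\bibitem{DG16}
P.~Dvurechensky, A.~Gasnikov.
Stochastic intermediate gradient method for convex problems with stochastic inexact oracle.
\emph{J. Optim. Theory Appl.} 171:121--145, 2016. arXiv:1411.2876.

\bibitem{GN18}
A.~Gasnikov, Yu.~Nesterov.
Universal method for stochastic composite optimization problems.
\emph{Comput. Math. Math. Phys.} 58:48--64, 2018.

\bibitem{GP}
D.~H.~Gutman, J.~F.~Pe\~na.
Perturbed Fenchel duality and first-order methods.
arXiv:1812.10198, 2018.

\bibitem{KDG}
D.~Kamzolov, P.~Dvurechensky, A.~Gasnikov.
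Universal intermediate gradient method for convex problems with inexact oracle.
arXiv:1712.06036, 2017 (text dated October 2019).

\bibitem{K23}
N.~Kornilov, E.~Gorbunov, M.~Alkousa, F.~Stonyakin, P.~Dvurechensky, A.~Gasnikov.
Intermediate gradient methods with relative inexactness.
arXiv:2310.00506, 2023.

\bibitem{N05}
Yu.~Nesterov.
Smooth minimization of non-smooth functions.
\emph{Math. Program.} 103:127--152, 2005.

\bibitem{N15}
Yu.~Nesterov.
Universal gradient methods for convex optimization problems.
\emph{Math. Program.} 152:381--404, 2015.

\bibitem{S19}
F.~Stonyakin, A.~Gasnikov, A.~Tyurin, D.~Pasechnyuk, A.~Agafonov, P.~Dvurechensky, D.~Dvinskikh, A.~Kroshnin, V.~Piskunova.
Inexact model: a framework for optimization and variational inequalities.
arXiv:1902.00990, 2019.

\bibitem{T08}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
Manuscript, University of Washington, 2008.

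\end{thebibliography}

\end{document}
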